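# Count Shuffles, Not Martingales: A Short Proof of the BARGAIN Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Data systems reduce the cost of large language models (LLMs) by letting a cheap model answer the records on which it is confident. BARGAIN, due to Zeighami, Shankar and Parameswaran, chooses the confidence threshold from an adaptively grown sample. Its main guarantee is that a precision or accuracy target is missed with probability at most $\delta$. The known proof goes through a betting supermartingale and Ville's inequality. We prove the same guarantee, for the same algorithms and the same $\delta$, by counting. We describe a loaded shuffle of the $n$ records that produces each misleading order with probability at least $1/(\delta\, n!)$, so there are at most $\delta\, n!$ such orders. The proof rests on one identity between finite sums and invokes no outside result. For the separate recall guarantee, the original proof has an unjustified step, and we prove that guarantee only for a modified selection rule.

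## 1 Introduction

Suppose an analyst wants every support ticket that reports a billing error. A large LLM, the *oracle*, answers well but is too expensive to run on every ticket. A small LLM, the *proxy*, is cheap and attaches a confidence score to each answer. A *model cascade* trusts the proxy when the score exceeds a threshold. The threshold must be chosen from few oracle labels, and the result must still meet a quality target.

BARGAIN [1] does this with a finite-sample guarantee. It shuffles the data, visits thresholds from high to low, and labels records at each threshold until a betting test accepts it. The sample size depends on the data, and labels are reused between thresholds. Even so, the target is missed with probability at most $\delta$.

The proof in [1] reduces to a single threshold and then imports Theorem 4 of Waudby-Smith and Ramdas [2]. Written out in the shortest form we know, it has four steps, listed in Table 1. In this paper, we keep the first step and replace the other three with one count.

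| Issue | Known proof | This paper |
|---|---|---|
| Many thresholds | Consider the first bad one | Same |
| One shared shuffle | Its restriction to a subset is uniform | Other records get weight 1 |
| Sampling without replacement | Conditional means give a supermartingale | One finite sum |
| Testing after every label | Ville's inequality [3], via optional stopping and Markov's inequality | Probabilities add up to 1 |

*Table 1: Overview of proofs.*

**Proof Overview.** The test multiplies its wealth by a factor at each record and accepts when the wealth reaches $1/\delta$. Imagine a dealer who knows all the labels and draws the next record with probability proportional to the factor it would earn. At a bad threshold these factors average at most 1. The dealer therefore makes every accepting order at least $1/\delta$ times as likely as a fair shuffle does, so at most a $\delta$ fraction of the orders can be accepting.

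Comparing two distributions in this way is Wald's idea [4]. What we add is the explicit dealer for BARGAIN, which handles the last three rows of Table 1 together.

**Contributions.**

- We give a self-contained proof of BARGAIN's precision and accuracy guarantees (Theorem 2.1). It uses no martingales, conditional expectations or probability inequalities.
- We show that one lemma covers sampling with and without replacement, for any bet sizes determined by past observations.
- We identify a gap in the recall proof of [1], and use the same lemma to prove the recall guarantees for a modified rule.

Sec. 2 gives the background and the theorem. Sec. 3 treats precision, Sec. 4 treats accuracy and recall, and Sec. 5 discusses parameters. Sec. 6 covers related work. The whole proof of Theorem 2.1 is in Appx. A.1 and A.2.

## 2 Background

### 2.1 Problem Definition

**Setup.** The dataset $D$ has $n$ records. Each record $x$ has a fixed oracle answer $\mathcal O(x)$, proxy answer $\mathcal P(x)$ and score $\mathcal S(x)\in[0,1]$. Write $D^\rho=\{x\in D:\mathcal S(x)>\rho\}$. The user supplies a target $T\in(0,1)$ and a failure probability $\delta\in(0,1)$. All probabilities refer to the algorithm's sampling.

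**Precision and Recall Target (PT, RT) Queries.** Here $\mathcal O(x)\in\{0,1\}$, and $x$ is *positive* if $\mathcal O(x)=1$. A PT query outputs $D^\rho$, of which at least a fraction $T$ should be positive. The empty set meets this target by convention. An RT query should output at least a fraction $T$ of all positive records.

**Accuracy Target (AT) Queries.** The proxy answers the unsampled records of $D^\rho$, and the oracle answers all others. At least $Tn$ answers should agree with the oracle.

### 2.2 Model Cascade Framework

**Claims.** A *claim* consists of a set $A\subseteq D$, a *mark* $g:A\to\{0,1\}$ and a real number $\tau$. Its *surplus* is
$$\Delta=\sum_{x\in A}g(x)-\tau|A|,$$
and it is *true* if $\Delta\ge0$. BARGAIN attaches to each threshold $\rho$ a claim with $A=D^\rho$:

- For PT queries, $g=\mathcal O$ and $\tau=T$.
- For AT queries, $g(x)=\mathbb I[\mathcal P(x)=\mathcal O(x)]$. The value $\tau$ is either $T$ or the relaxed value $T_\rho=1-(1-T)n/|D^\rho|$ of [1, Appx. B.4.3].

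**The Scan.** Fix candidates $\rho_1\ge\dots\ge\rho_M$ using only the scores, and shuffle $D$ once. Test the candidates' claims in order. Each test restarts at the beginning of the shuffle and reuses any labels already obtained. Move to the next candidate only when the current test passes, in which case its claim is *accepted*. The scan may halt at any moment. It returns the last accepted threshold, or $\rho=1$ if there is none.

**Variants.** BARGAIN$_P$-A is the scan for PT queries and halts when its oracle budget runs out. BARGAIN$_A$-A is the scan for AT queries and halts according to a sample statistic. Both run their tests at level $\delta$. BARGAIN$_A$-M splits $D$ into $r$ parts by the proxy's predicted class and runs BARGAIN$_A$-A on each part at level $\delta/r$.

### 2.3 Statistical Tools

We need only the definition of the test, which comes from [2].

**Streams.** A *stream* is a sequence of records, each drawn from a *pool* $R$. Without replacement, the pool holds the records not yet drawn, and the set $\Omega$ of streams consists of the $n!$ orders of $D$. With replacement, the pool is always $D$, and $\Omega=D^k$ for some length $k$. In both cases $|\Omega|$ is the product of the successive pool sizes.

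**The Test.** The test of a claim at level $\alpha\in(0,1)$ reads a stream and skips the records outside $A$. Let $Y_1,Y_2,\dots$ be the marks of the records it keeps. Put
$$m_j=\begin{cases}\dfrac{\tau|A|-(Y_1+\dots+Y_{j-1})}{|A|-j+1}&\text{without replacement,}\\[2mm] \tau&\text{with replacement.}\end{cases}\tag{1}$$
The *stake* $b_j$ and the *wealth* $K_i$ are
$$b_j=\min\Big(\lambda_j,\frac{3}{4m_j}\Big),\qquad K_i=\prod_{j=1}^{i}\big(1+b_j(Y_j-m_j)\big).\tag{2}$$
The test *passes* if $K_i\ge1/\alpha$ for some $i$. BARGAIN uses
$$\lambda_j=\sqrt{\frac{2\log(2/\alpha)}{j\log(j+1)\,\hat\sigma_{j-1}^2}},\qquad \hat\sigma_j^2=\frac{\frac14+\sum_{l\le j}(Y_l-\hat\mu_l)^2}{j+1},\qquad \hat\mu_j=\frac{\frac12+\sum_{l\le j}Y_l}{j+1}.$$
All that matters below is that $\lambda_j$ is nonnegative and determined by $Y_1,\dots,Y_{j-1}$.

We set $b_j=0$ if $m_j\le0$. This case never arises for a false claim, by Eq. (3) below, so Theorem 2.1 does not depend on the convention. Lemma B.2 of [1] prints the index $i$ on every centering term in the product. We read it as $j$, as in the result of [2] that it quotes.

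### 2.4 Overview and Outline

The following is the main guarantee of [1], stated there as Lemmas B.4, B.6 and B.7.

**Theorem 2.1.** *For every dataset, all $T,\delta\in(0,1)$ and every halting rule, each of the following holds with probability at least $1-\delta$.*

*(a) The output of BARGAIN$_P$-A has precision at least $T$.*

*(b) The output of BARGAIN$_A$-A has accuracy at least $T$.*

*(c) The output of BARGAIN$_A$-M has accuracy at least $T$.*

*In (b) and (c), if $\tau=T$ is used, the proxy also has accuracy at least $T$ on the records above the chosen thresholds.*

We obtain (a) in Sec. 3, and (b) and (c) in Sec. 4.1.

## 3 Counting for PT Queries

### 3.1 Warm-up: Four Records

Let $A=D$ consist of two positive and two negative records, and let $\tau=3/4$ and $\alpha=3/5$. The claim is false. If the shuffle starts with both positives, the stakes are $1$ and $9/8$. The wealth reaches $\frac54\cdot\frac{11}8>\frac1\alpha$, and the test wrongly passes.

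Now weight each record by the factor it would earn if drawn next. The first weights are $\frac54,\frac54,\frac14,\frac14$, whose sum is less than 4. After a positive draw they are $\frac{11}8,\frac14,\frac14$, whose sum is less than 3. Drawing in proportion to these weights makes the misleading start at least $\frac54\cdot\frac{11}8$ times as likely as under a fair shuffle. The same construction works for every false claim.

### 3.2 Estimation: A Loaded Sampler

Fix a claim. Alg. 1 generates a stream that favors the test. It uses the unknown marks and serves only in the analysis.

> **Algorithm 1: Loaded sampler.** Repeat until the stream is complete:
>
> 1. Give weight $w(x)=1$ to every record in the current pool $R$.
> 2. If the test has not passed on the records drawn so far, let $j$ be the index of its next observation. Reset $w(x)=1+b_j(g(x)-m_j)$ for each $x\in A\cap R$.
> 3. Draw the next record from $R$ with probability proportional to $w$.

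**Lemma 3.1.** *If $\Delta\le0$, the test at level $\alpha$ passes on at most $\alpha|\Omega|$ streams, with or without replacement.*

**Proof Overview.** The weights in step 2 add up to $|R|+b_j\Delta\le|R|$. Along a passing stream, the weights of the drawn records multiply to at least $1/\alpha$. Each passing stream therefore receives probability at least $1/(\alpha|\Omega|)$.

The bound does not depend on $k$, so it extends to infinite streams with replacement by letting $k\to\infty$.

### 3.3 Threshold Selection and Guarantees

The scan cannot accept a false claim without accepting the first false claim on its list. This standard observation [10, 11] gives the next lemma.

**Lemma 3.2.** *A scan at level $\alpha$, over a list of claims fixed before sampling, accepts a false claim with probability at most $\alpha$.*

Theorem 2.1(a) follows, since a PT claim is true exactly when $D^\rho$ meets the precision target.

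**Discussion.** Lemma 3.1 counts whole orders of $D$, so sample reuse needs no separate argument. Cached labels change what a test costs, but not what it reads. Lemma 3.2 also holds, with the same proof, when streams are drawn with replacement or separately for each candidate. It therefore covers the expository algorithms of [1] as well, including BARGAIN$_P$-U on a fixed grid.

## 4 AT and RT Queries

### 4.1 AT Queries

For either choice of $\tau$, a true AT claim implies that the proxy makes at most $(1-T)n$ errors on $D^\rho$. The output has no other errors, so Lemma 3.2 gives Theorem 2.1(b). Part (c) follows by adding errors and failure probabilities over the classes.

### 4.2 RT Queries

This subsection is not needed for Theorem 2.1.

**Uniform Samples.** BARGAIN$_R$-U draws $k$ records with replacement. For each sampled score $\rho$, it tests at level $\delta$ the claim in which $A$ is the set of positives, $g(x)=\mathbb I[\mathcal S(x)\ge\rho]$ and $\tau=T$. To match this mark, we take the output at $\rho$ to be $\{x:\mathcal S(x)\ge\rho\}$.

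The rule in [1] returns the largest candidate that passes. The proof of Lemma B.9 there infers, from the monotonicity of recall, that a pass at a bad threshold forces a pass at the smallest bad threshold. This inference needs the *test* to be monotone in the marks. That is not shown, and it is not automatic for data-dependent stakes. For example, take $\tau=1/2$ and $\alpha=2/3$. Stake nothing, except 1 on the second observation when the first is 0. This test passes on $(0,1)$ but not on $(1,1)$.

**We neither prove nor refute the guarantee for the largest-passing rule.** Instead we use an *upward scan*, as in [14]. It visits the sampled scores in increasing order and stops at the first failure. It returns the last score that passed, or 0 if there is none. The two rules agree on every sample on which the assumed monotonicity holds.

**Lemma 4.1.** *With the upward scan, BARGAIN$_R$-U has recall at least $T$ with probability at least $1-\delta$.*

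**Adaptive Samples.** BARGAIN$_R$-A takes a density $\beta$ and a window width $h$. It first scans the cutoffs $u_i=1-2^{-i}$ for $i=1,2,\dots$ at level $\delta/2$, within a fixed budget. The claim at $u_i$ has
$$A=\{x:u_i\le\mathcal S(x)<u_i+h\},\qquad g=1-\mathcal O,\qquad \tau=1-\beta,$$
and is tested on fresh draws from $A$ with replacement. Let $\rho_P$ be the last accepted cutoff, or 0 if there is none. The algorithm then runs BARGAIN$_R$-U at level $\delta/2$, with fresh draws, on the records of score at least $\rho_P$.

**Lemma 4.2.** *Suppose that for some $\rho^\beta\in[0,1]$, every nonempty score window $[\rho,\rho+h)$ with $\rho\ge\rho^\beta$ has at least a fraction $\beta$ of positives. With the upward scan, and with probability at least $1-\delta$, BARGAIN$_R$-A outputs at least a fraction $T$ of the positives whose score is at least $\rho^\beta$.*

## 5 Parameter Setting

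**Candidates, Budget and Stakes.** The number of candidates, the budget, the minimum sample size and the formula for $\lambda_j$ play no role in the proofs. They affect only cost and utility.

**Tolerance $\eta$.** An option in [1] lets the scan give up on a candidate and continue, stopping when it has given up $\eta+1$ times. Such a scan cannot accept a false claim without accepting one of the first $\eta+1$ false claims on its list. By Lemma 3.1 and a union bound, testing at level $\delta/(\eta+1)$ preserves Theorem 2.1.

## 6 Related Work

**Cascades with Guarantees.** Kang et al. [12] introduced PT and RT queries, with asymptotic guarantees. The algorithms and the theorem studied here are due to [1]. So is the reduction to the first bad threshold, which is an instance of fixed-sequence testing [10, 11]. CascadeFilter [13] and ACTIS [14] extend cascades to two thresholds, using fixed-sequence scans and the betting tests of [2]. The authors of [13] also caution that a monotone error need not give a monotone test statistic.

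**Betting and Change of Measure.** Lemma 3.1 is known as a statement: it is a one-sided form of the results of [2]. Bounding the error of a sequential test by comparison with a second distribution goes back to Wald [4] and Robbins [5]. Ramdas et al. [6] explain that nonnegative martingales are implicitly likelihood ratios, and Stark [7] connects betting to Wald's test in finite populations. Our loaded sampler makes this correspondence concrete for BARGAIN. Eq. (3) is the same arithmetic that establishes the supermartingale property, and the saving lies in needing none of the theory that usually follows it.

**Encoding Arguments.** Our last step, that few outcomes can have large probability, is the principle behind encoding arguments [8]. Mulzer [9] presents a proof of Chernoff's bound in this style.

## 7 Conclusion

BARGAIN's precision and accuracy guarantees follow from a count of the orders that mislead one test. The count needs only the fact that the test's factors add up to at most the size of the pool. The same count gives the recall guarantees under an upward scan. We leave open whether the largest-passing rule for recall is valid with BARGAIN's particular stakes.

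## A Proofs

### A.1 The Count

*Proof of Lemma 3.1.* Consider one round of Alg. 1. Every weight is at least $1/4$, because $g\ge0$, $b_j\ge0$ and $b_jm_j\le3/4$. So the draw is well defined.

If the test has passed or $A\cap R$ is empty, the weights add up to $|R|$. Otherwise, without replacement, $A\cap R$ has $|A|-j+1$ records, whose marks add up to $\sum_{x\in A}g(x)-(Y_1+\dots+Y_{j-1})$. With replacement, $A\cap R=A$. In both cases Eq. (1) gives
$$\sum_{x\in A\cap R}\big(g(x)-m_j\big)=\Delta,\tag{3}$$
so the weights add up to $|R|+b_j\Delta\le|R|$. Every round therefore draws $x$ with probability at least $w(x)/|R|$.

Now fix a stream on which the test passes, and let $i$ be the first index with $K_i\ge1/\alpha$. Multiply the bounds $w(x)/|R|$ along this stream. The numerators are the $i$ factors of $K_i$ together with ones, and the denominators multiply to $|\Omega|$. So Alg. 1 produces this stream with probability at least
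$$\frac{K_i}{|\Omega|}\ge\frac1{\alpha|\Omega|}.$$
The probabilities of distinct streams add up to at most 1, so at most $\alpha|\Omega|$ streams pass. ∎

### A.2 PT and AT Queries

*Proof of Lemma 3.2.* If no claim on the list is false, there is nothing to prove. Otherwise consider the first false claim, which does not depend on the sample. If the scan accepts any false claim, then this claim's test passed on a prefix of its stream, and hence on the whole stream. The stream is uniform on $\Omega$, so by Lemma 3.1 this has probability at most $\alpha$. ∎

*Proof of Theorem 2.1.* The claim at the fallback threshold is true, since $D^1$ is empty. By Lemma 3.2, the claim at the returned threshold $\rho$ is therefore true with probability at least $1-\delta$.

(a) This claim says that $D^\rho$ has precision at least $T$.

(b) This claim says that the proxy makes at most $(1-\tau)|D^\rho|$ errors on $D^\rho$. The bound is $(1-T)|D^\rho|$ if $\tau=T$, and $(1-T)n$ if $\tau=T_\rho$. The output is correct outside $D^\rho$, so it has at most $(1-T)n$ errors.

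(c) With probability at least $1-r\cdot\delta/r$, the error bound in (b) holds in all $r$ parts, with $n$ replaced by the size of the part. Add these bounds. ∎

### A.3 RT Queries

*Proof of Lemma 4.1.* Let $\bar\rho$ be the smallest score in $D$ at which recall is below $T$. If there is none, the algorithm cannot fail.

Suppose the returned threshold $\rho$ misses the target. Then $\rho$ is a sampled score and $\rho\ge\bar\rho$. Let $\rho'$ be the smallest sampled score that is at least $\bar\rho$. Since $\rho'\le\rho$, the test at $\rho'$ passed. No sampled score lies in $[\bar\rho,\rho')$, so the tests at $\bar\rho$ and $\rho'$ read identical marks, and the test at $\bar\rho$ passes too. The claim at $\bar\rho$ is fixed and false, so Lemma 3.1 bounds the probability of this event by $\delta$. ∎

*Proof of Lemma 4.2.* If $\rho_P>\rho^\beta$, the test passed at the first cutoff $u_i\ge\rho^\beta$. This cutoff does not depend on the sample, and its claim has
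$$\Delta=\beta|A|-\sum_{x\in A}\mathcal O(x)\le0.$$
Lemma 3.1, applied with the window $A$ as the dataset, bounds the probability of this event by $\delta/2$.

Now fix any outcome of the first stage with $\rho_P\le\rho^\beta$. By Lemma 4.1, with probability at least $1-\delta/2$ the returned threshold $\rho$ keeps at least a fraction $T$ of the positives of score at least $\rho_P$. If $\rho\le\rho^\beta$, it keeps every positive of score at least $\rho^\beta$. If $\rho>\rho^\beta$, all the kept positives have score at least $\rho^\beta$. Since $\rho_P\le\rho^\beta$, they form at least a fraction $T$ of the positives with such scores. The two failure probabilities add up to at most $\delta$. ∎
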